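\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{The Iterates of the Alternating Proximity Mapping Method Converge for General Convex-Concave Functions Exactly When One Space Is Finite-Dimensional}
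\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang's alternating proximity mapping method extends the Chambolle--Pock algorithm to general convex-concave functions, but its iterates were shown to converge only for bilinear coupling. We study the method assuming a bound $L$ on the mixed differences of the function, with no differentiability in either variable. Suppose that the two extrapolation parameters sum to one and that the step sizes satisfy $\tau\sigma L^2<1$. We prove that the iterates converge weakly to a saddle-point if at least one of the two underlying Hilbert spaces is finite-dimensional.

The condition on the dimension is necessary. If both spaces are infinite-dimensional, then for all step sizes and all nonzero pairs of extrapolation parameters there is a $C^\infty$ convex-concave function, with a saddle-point and arbitrarily small $L$, on which the iterates tend to infinity at a polynomial rate. In finite dimensions, the largest distance the iterates can reach before converging is exponential in the smaller dimension.
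\end{abstract}

\section{Introduction}

Let $\HH_1$ and $\HH_2$ be nonzero real Hilbert spaces, let $X\subseteq\HH_1$ and $Y\subseteq\HH_2$ be nonempty convex sets, and let $f:\HH_1\times\HH_2\to\R$ be convex-concave on $X\times Y$. We consider the problem
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}\ \underset{y\in Y}{\operatorname{maximize}}\ f(x,y).
\end{equation}
A \emph{saddle-point} is a point $z^*=(x^*,y^*)\in X\times Y$ such that $f(x^*,y)\le f(z^*)\le f(x,y^*)$ for all $(x,y)\in X\times Y$. All saddle-points have the same value, denoted by $f^*$.

In the alternating proximity mapping method of Ouyang \cite{O1}, stated in \eqref{eq:alg} below, the two variables take proximal steps in turn, each against an extrapolated value of the other. The step sizes are $\tau,\sigma>0$ and the extrapolation parameters are $\alpha,\beta\ge0$. For $(\alpha,\beta)=(1,0)$ and
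\begin{equation}\label{eq:bilinear}
f(x,y)=\innp{Kx,y}+g(x)-h(y),
\end{equation}
it is the Chambolle--Pock algorithm \cite{CP}. The convergence theorems of \cite{O1} and of its sequel \cite{O2} concern \eqref{eq:bilinear}. For general $f$, the convergence of the iterates $(x^k,y^k)$ and of the values $f(x^k,y^k)$ is left open in \cite[Section~1.2]{O1}.

For general $f$, the role of $\norm K$ is played by a constant $L$ such that
\begin{equation}\label{eq:L}
\abs{f(x,y)-f(x',y)-f(x,y')+f(x',y')}\le L\norm{x-x'}\norm{y-y'}
\end{equation}
for all $x,x'\in\HH_1$ and $y,y'\in\HH_2$. This condition is unaffected by adding a function of $x$ alone or of $y$ alone. Our main result is the following.

\begin{quote}\itshape
Let $\alpha+\beta=1$ and $0<\tau\sigma L^2<1$. The iterates converge weakly to a saddle-point on every solvable convex-concave problem satisfying \eqref{eq:L} if and only if $\min\{\dim\HH_1,\dim\HH_2\}<\infty$.
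\end{quote}

We write $z=(x,y)$ and $z^k=(x^k,y^k)$. The indicator function $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere, and $\partial$ is the subdifferential of convex analysis.

\subsection{Related work}

For \eqref{eq:bilinear}, the Chambolle--Pock algorithm is a proximal point method in a metric built from $K$ \cite{HY}. Its iterates never move away from a saddle-point in that metric, and they converge weakly in all Hilbert spaces \cite{Condat}. Weak convergence for other extrapolation parameters is proved in \cite{BUG,Upa}. All of these arguments use bilinearity.

Extrapolated points appear with nonlinear couplings in the work of Valkonen \cite{Val} and of Clason, Mazurenko and Valkonen \cite{CMV}, who linearize a smooth coupling and prove local convergence. Malitsky's reflected gradient method \cite{Mal} also uses them, and it requires the whole gradient to be Lipschitz continuous. Hamedani and Aybat \cite{HA} and Bo\c{t}, Csetnek and Sedlmayer \cite{BCS} extrapolate partial gradients instead of points. They need a coupling that is smooth in $y$, and their step sizes depend on that smoothness. Luo, Rodomanov and Stich \cite{LRS} obtain communication bounds governed by the cross Lipschitz constant, using a different algorithm.

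Dimension is known to matter for other questions about convex dynamics. The proximal point method can fail to converge strongly in infinite dimensions \cite{Guler}, although it still converges weakly. Steepest descent curves of convex functions satisfy a length bound that depends on the dimension \cite{MP}.

\subsection{Comparison with related work}

\begin{itemize}
\item Theorem~\ref{thm:conv} proves convergence of the iterates and of their values under the step-size condition of \cite{CP}. It needs no bilinearity, differentiability or strong convexity. The sets $X$ and $Y$ and the solution set may be unbounded. Unlike \cite{O1}, we keep the parameters constant.

\item Theorem~\ref{thm:div} shows that the Hilbert space theory of \cite{Condat,BUG,Upa} does not extend to \eqref{eq:L}, however small the step sizes are. It also shows that the exponential dependence on the dimension in Theorem~\ref{thm:conv} is unavoidable. Hence there is no nonincreasing Lyapunov function comparable to $\norm{z^k-z^*}^2$ uniformly in the dimension.

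\item We use three known ideas. The first is to apply monotonicity to consecutive iterates in order to obtain a decreasing residual \cite{BL,LY,CZ}. The second is that summable errors do not destroy proximal convergence \cite{Rock}. The third is the trace argument behind Welch's bound \cite{Welch}. The new step is the proof that the errors are summable. We show that substantial errors on two well-separated time scales force the trajectory to move in almost orthogonal directions, in both spaces at once. A finite-dimensional space has room for only a limited number of such time scales.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} contains the assumptions and elementary facts. Section~\ref{sec:alg} states the method and proves two inequalities for its iterates. Convergence is proved in Section~\ref{sec:conv}, and the counterexamples are constructed in Section~\ref{sec:div}. Section~\ref{sec:end} concludes.

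\section{Preliminaries}\label{sec:prelim}

Fix $\tau,\sigma,L>0$ and $\alpha,\beta\ge0$. The extrapolated points lie in the sets
\[
\bar X:=\{x+\alpha(x-x'):x,x'\in X\}\supseteq X,\qquad
\bar Y:=\{y+\beta(y-y'):y,y'\in Y\}\supseteq Y.
\]

\begin{definition}
Problem \eqref{eq:problem} is \emph{admissible} if it has a saddle-point, \eqref{eq:L} holds, and the functions $f(\cdot,y)+\iota_X$ and $-f(x,\cdot)+\iota_Y$ are convex and lower semicontinuous for all $y\in\bar Y$ and $x\in\bar X$.
\end{definition}

\begin{example}
Let $g$ and $h$ be proper, convex and lower semicontinuous. We take their domains as $X$ and $Y$, and redefine them as $0$ outside these sets. The following problems are admissible whenever they have a saddle-point.
\begin{enumerate}
\item The function \eqref{eq:bilinear}, with $L\ge\norm K$.
\item The function $\Phi(x,y)+g(x)-h(y)$, where $\Phi$ is convex-concave and $C^2$ with $\norm{\nabla^2_{xy}\Phi}\le L$. The other second derivatives of $\Phi$ may be unbounded.
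\item For $\beta=0$, the Lagrangian $g(x)+\innp{y,G(x)}$ with $Y=\R^d_+$, where $G:\HH_1\to\R^d$ is $L$-Lipschitz and has convex, possibly nonsmooth, components.
\end{enumerate}
\end{example}

Divide the inner product of $\HH_1$ by $\tau$ and that of $\HH_2$ by $\sigma$. Both step sizes then become $1$, and the constant in \eqref{eq:L} becomes
\[
\ell:=\sqrt{\tau\sigma}\,L.
\]
\emph{We use these rescaled inner products from now on}, and put $\norm z^2=\norm x^2+\norm y^2$. The partial subgradients and supergradients are
\[
\partial_1f(x,y):=\partial\big(f(\cdot,y)+\iota_X\big)(x),\qquad
\partial_2f(x,y):=-\partial\big(-f(x,\cdot)+\iota_Y\big)(y).
\]

\begin{lemma}\label{lem:move}
Suppose that the problem is admissible. If $y,y'\in\bar Y$ and $u\in\partial_1f(x,y)$, then some $u'\in\partial_1f(x,y')$ satisfies $\norm{u-u'}\le\ell\norm{y-y'}$. The analogous statement holds for $\partial_2f$.
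\end{lemma}

\begin{proof}
By \eqref{eq:L}, $u$ is a subgradient at $x$ of $f(\cdot,y')+\iota_X+\ell\norm{y-y'}\norm{\cdot-x}$. The last summand is finite, convex and continuous, so the sum rule \cite[Corollary~16.48]{BC} gives $u'$. The proof for $\partial_2f$ is the same.
\end{proof}

\begin{fact}[{\cite[Lemma~2.47]{BC}}]\label{fact:opial}
Let $S$ be a nonempty subset of a Hilbert space. If $\norm{z^k-z}$ converges for each $z\in S$ and all weak sequential cluster points of $(z^k)$ lie in $S$, then $(z^k)$ converges weakly to a point of $S$.
\end{fact}

\begin{fact}\label{fact:welch}
Let $\Sigma_1,\dots,\Sigma_J$ be positive semidefinite operators of trace one on a space of dimension $d$. Then $\tr(\Sigma_i\Sigma_j)\le1$ for all $i,j$, and $J^2\le d\sum_{i,j}\tr(\Sigma_i\Sigma_j)$.
\end{fact}

\begin{proof}
The first claim follows from $\norm{\Sigma_j}\le1$. The second is the Cauchy--Schwarz inequality for the eigenvalues of $\sum_j\Sigma_j$.
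\end{proof}

\section{Alternating proximity mapping method}\label{sec:alg}

\subsection{Algorithm}

Given $z^0\in X\times Y$, set $\bar x^0=x^0$. In the rescaled norms, the method of \cite{O1} with constant parameters is
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k+1}&=\operatorname*{argmax}_{y\in Y}\big\{f(\bar x^k,y)-\tfrac12\norm{y-y^k}^2\big\},
&\bar y^{k+1}&=y^{k+1}+\beta(y^{k+1}-y^k),\\
x^{k+1}&=\operatorname*{argmin}_{x\in X}\big\{f(x,\bar y^{k+1})+\tfrac12\norm{x-x^k}^2\big\},
&\bar x^{k+1}&=x^{k+1}+\alpha(x^{k+1}-x^k).
\end{aligned}
\end{equation}
Put $z^{-1}=z^0$ and
\[
w_k=(p_k,q_k):=z^k-z^{k-1},\quad r_k:=\norm{w_k},\quad s_k:=r_{k-1}+r_k,\quad a_k:=\norm{w_k-w_{k-1}}\le s_k.
\]
Thus $r_k$ is the speed of the trajectory and $a_k$ is its acceleration. The optimality conditions for \eqref{eq:alg} are
\begin{equation}\label{eq:opt}
-p_k\in\partial_1f(x^k,\bar y^k),\qquad q_k\in\partial_2f(\bar x^{k-1},y^k)\qquad(k\ge1).
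\end{equation}

\subsection{Auxiliary results}

Until the end of Section~\ref{sec:conv}, the problem is admissible, $z^*$ is a saddle-point, and
\[
\alpha+\beta=1,\qquad \ell<1.
\]
The letters $c$ and $C$ denote positive constants that depend only on $\ell$ and may change from line to line.

By \eqref{eq:opt} and Lemma~\ref{lem:move}, for $k\ge1$ there are $u'_k\in\partial_1f(z^k)$ and $v'_k\in\partial_2f(z^k)$ with
\begin{equation}\label{eq:prime}
\norm{u'_k+p_k}\le\ell\beta\norm{q_k},\qquad \norm{v'_k-q_k}\le\norm{p_{k-1}}+\norm{p_k}.
\end{equation}
Both vectors have norm at most $2s_k$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item\label{it:value} For $k\ge1$ we have $\abs{f(z^k)-f^*}\le2s_k\norm{z^k-z^*}$. Moreover, for $z\in X\times Y$,
\[
\max\{f(x^k,y)-f^*,\ f^*-f(x,y^k)\}\le2s_k\big(\norm{z^k-z^*}+\norm{z^k-z}\big).
\]
\item\label{it:both} For $k\ge2$,
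\begin{align*}
r_k^2&\le f(z^{k-1})-f(z^k)+C(s_{k-1}+s_k)\norm{q_k},\\
r_k^2&\le f(z^k)-f(z^{k-1})+C(s_{k-1}+s_k)\big(\norm{p_{k-1}}+\norm{p_k}\big).
\end{align*}
\item\label{it:start} For $k\ge0$ we have $\norm{z^k-z^*}\le C^k\norm{z^0-z^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:value}: The vectors $v'_k$ and $u'_k$ give
\[
f(x^k,y)\le f(z^k)+2s_k\norm{y-y^k},\qquad f(x,y^k)\ge f(z^k)-2s_k\norm{x-x^k}.
\]
Take $z=z^*$ and use $f(x^*,y^k)\le f^*\le f(x^k,y^*)$ to get the first claim. The second follows.

\ref{it:both}: We have
\begin{align*}
f(z^k)-\innp{u'_k,p_k}&\le f(x^{k-1},y^k)\le f(z^{k-1})+\innp{v'_{k-1},q_k},\\
f(z^{k-1})+\innp{u'_{k-1},p_k}&\le f(x^k,y^{k-1})\le f(z^k)-\innp{v'_k,q_k}.
\end{align*}
With \eqref{eq:prime}, these give the two claims with $\norm{p_k}^2$ and $\norm{q_k}^2$, respectively, in place of $r_k^2$. Add $\norm{q_k}^2\le s_k\norm{q_k}$ to the first and $\norm{p_k}^2\le s_k\norm{p_k}$ to the second.

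\ref{it:start}: Since $0\in\partial_2f(z^*)$, some $v\in\partial_2f(\bar x^{k-1},y^*)$ has $\norm v\le\norm{\bar x^{k-1}-x^*}$. Concavity gives $\innp{q_k-v,y^k-y^*}\le0$, and hence $\norm{y^k-y^*}\le\norm{y^{k-1}-y^*}+\norm{\bar x^{k-1}-x^*}$. Likewise $\norm{x^k-x^*}\le\norm{x^{k-1}-x^*}+\norm{\bar y^k-y^*}$. The claim follows by induction.
\end{proof}

We next replace the extrapolated points by the interpolated points
\[
\tilde x^k:=x^{k-1}+\alpha p_k=x^k-\beta p_k\in X,\qquad
\tilde y^k:=y^k+\beta q_{k+1}=y^{k+1}-\alpha q_{k+1}\in Y.
\]
The resulting error involves only accelerations. Indeed, \eqref{eq:opt} and Lemma~\ref{lem:move} give $u_k\in\partial_1f(x^k,\tilde y^k)$ and $v_k\in\partial_2f(\tilde x^k,y^k)$, for $k\ge1$, with
\begin{equation}\label{eq:uv}
\norm{u_k+p_k}\le\ell\beta\norm{q_{k+1}-q_k},\qquad \norm{v_k-q_k}\le\ell\alpha\norm{p_k-p_{k-1}}.
\end{equation}
For $k\ge2$, set $P_k:=f(x^k,\tilde y^k)$ and $Q_k:=f(\tilde x^k,y^k)$. Choose
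\begin{itemize}
\item a subgradient $\xi_k$ at $t=\alpha$ of the convex function $t\mapsto f(x^{k-1}+tp_k,y^k)$ on $[0,1]$;
\item a supergradient $\eta_k$ at $t=\beta$ of the concave function $t\mapsto f(x^k,y^k+tq_{k+1})$ on $[0,1]$.
\end{itemize}
These exist when $0<\alpha<1$. In the two remaining cases we make the particular choices
\begin{equation}\label{eq:ends}
(\xi_k,\eta_k):=
\begin{cases}
(\innp{u_k,p_k},\innp{v_k,q_{k+1}})&\text{if }\beta=0,\\
(\innp{u_{k-1},p_k},\innp{v_{k+1},q_{k+1}})&\text{if }\alpha=0.
\end{cases}
\end{equation}

There is $u''\in\partial_1f(x^{k-1},y^k)$ with $\norm{u''+p_{k-1}}\le s_k$; if $\alpha=0$, take $u''=u_{k-1}$. Note also that $u_k=u'_k=-p_k$ if $\beta=0$. In every case, $\xi_k$ and all secant slopes of $t\mapsto f(x^{k-1}+tp_k,y^k)$ lie between $\innp{u'',p_k}$ and $\innp{u'_k,p_k}$. Therefore
\begin{equation}\label{eq:xi}
\abs{\xi_k}\le2s_k^2,\qquad \abs{Q_k-f(z^k)}\le2s_k^2,\qquad \xi_k\le-\norm{p_k}^2+\ell\beta\norm{p_k}\norm{q_k}.
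\end{equation}
Using convexity for the lower bounds and concavity for the upper bounds, we also obtain
\begin{subequations}
\begin{align}
Q_k+\beta\xi_k&\le f(x^k,y^k)\le P_k-\beta\eta_k,\label{eq:c1}\\
P_k-\beta\innp{u_k,p_k}&\le f(\tilde x^k,\tilde y^k)\le Q_k+\beta\innp{v_k,q_{k+1}},\label{eq:c2}\\
Q_{k+1}-\alpha\xi_{k+1}&\le f(x^k,y^{k+1})\le P_k+\alpha\eta_k,\label{eq:c3}\\
P_k+\alpha\innp{u_k,p_{k+1}}&\le f(\tilde x^{k+1},\tilde y^k)\le Q_{k+1}-\alpha\innp{v_{k+1},q_{k+1}}.\label{eq:c4}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:V}
For $k\ge2$, set $V_k:=\innp{v_k,q_k}-\xi_k-\frac12r_k^2+\frac{\ell\alpha}2\norm{p_k-p_{k-1}}^2$. Then
\[
\tfrac{1-\ell}2\,r_k^2\le V_k\le Cs_k^2\qquad\text{and}\qquad V_{k+1}\le V_k-\tfrac{1-\ell}2\,a_{k+1}^2.
\]
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:uv} and \eqref{eq:xi}. The same inequalities give
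\[
V_k\ge\tfrac12r_k^2-\ell\beta\norm{p_k}\norm{q_k}-\tfrac{\ell\alpha}2\norm{q_k}^2\ge\tfrac{1-\ell}2\,r_k^2.
\]
Adding \eqref{eq:c1} to \eqref{eq:c2} and dividing by $\beta$, and adding \eqref{eq:c3} to \eqref{eq:c4} and dividing by $\alpha$, we get
\[
\xi_k+\eta_k\le\innp{u_k,p_k}+\innp{v_k,q_{k+1}},\qquad
\xi_{k+1}+\eta_k\ge\innp{u_k,p_{k+1}}+\innp{v_{k+1},q_{k+1}}.
\]
If a divisor is zero, the corresponding inequality is an equality by \eqref{eq:ends}. Write $W_k:=\innp{v_k,q_k}-\xi_k$. Subtracting the two inequalities and applying \eqref{eq:uv} yields
\begin{align*}
W_k-W_{k+1}&\ge\innp{u_k,p_{k+1}-p_k}-\innp{v_k,q_{k+1}-q_k}\\
&\ge-\innp{w_k,w_{k+1}-w_k}-\ell\norm{q_{k+1}-q_k}\big(\beta\norm{p_{k+1}-p_k}+\alpha\norm{p_k-p_{k-1}}\big)\\
&\ge\tfrac12(r_k^2-r_{k+1}^2+a_{k+1}^2)-\tfrac\ell2a_{k+1}^2-\tfrac{\ell\alpha}2\big(\norm{p_k-p_{k-1}}^2-\norm{p_{k+1}-p_k}^2\big).
\end{align*}
This is the required decrease of $V_k$.
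\end{proof}

\begin{proposition}\label{prop:T}
For $k\ge2$, set $T_k:=\beta(Q_k-f^*-\alpha\xi_k)$. Then $\abs{T_k}\le Cs_k(s_k+\norm{z^k-z^*})$, and for every $z\in X\times Y$,
\begin{equation}\label{eq:main}
f(\tilde x^k,y)-f(x,\tilde y^k)\le\innp{w_k,z-z^k}+T_k-T_{k+1}+(a_k+a_{k+1})\norm{z-z^k}.
\end{equation}
In particular,
\begin{equation}\label{eq:fejer}
\norm{z^k-z^*}^2+2T_{k+1}+r_k^2\le\norm{z^{k-1}-z^*}^2+2T_k+2(a_k+a_{k+1})\norm{z^k-z^*}.
\end{equation}
\end{proposition}

\begin{proof}
The bound on $T_k$ follows from \eqref{eq:xi} and Lemma~\ref{lem:basic}\ref{it:value}. By the choice of $u_k$ and $v_k$, the left side of \eqref{eq:main} is at most $Q_k-P_k+\innp{(-u_k,v_k),z-z^k}$. By \eqref{eq:uv}, $\norm{(-u_k,v_k)-w_k}\le a_k+a_{k+1}$. Adding $\alpha$ times \eqref{eq:c1} to $\beta$ times \eqref{eq:c3} gives
\[
\alpha Q_k+\beta Q_{k+1}-P_k\le\alpha\beta(\xi_{k+1}-\xi_k),
\]
that is, $Q_k-P_k\le T_k-T_{k+1}$. This proves \eqref{eq:main}. For $z=z^*$ its left side is nonnegative, so \eqref{eq:fejer} follows from the identity
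\begin{equation}\label{eq:three}
2\innp{w_k,z-z^k}=\norm{z-z^{k-1}}^2-\norm{z-z^k}^2-r_k^2.\qedhere
\end{equation}
\end{proof}

\section{Convergence results}\label{sec:conv}

To deduce convergence from \eqref{eq:fejer} we need $\sum_ka_k<\infty$, whereas Proposition~\ref{prop:V} gives only $\sum_ka_k^2<\infty$. We close this gap by comparing different time scales. By Lemma~\ref{lem:basic}\ref{it:start}, we may assume $z^0\ne z^*$.

For $j\ge2$, put $N_j:=2^j$, $I_j:=\{N_j+1,\dots,N_{j+1}\}$, and
\[
\rho_j:=V_{N_j-1}^{1/2},\qquad \delta_j:=(\rho_j^2-\rho_{j+1}^2)^{1/2},\qquad
A_j:=\sqrt{N_j}\,\rho_j,\qquad b_j:=\sqrt{N_j}\,\delta_j+\rho_j\le2A_j.
\]
One may think of $A_j$ as the amplitude of the oscillation that is damped around time $N_j$. Proposition~\ref{prop:V} implies
\begin{equation}\label{eq:scale}
s_k\le C\rho_j\ \ (k\ge N_j),\qquad
\sum_{k\in I_j}(a_k+a_{k+1})\le Cb_j,\qquad
A_{j+1}^2\le C\sum_{k\in I_j}r_k^2.
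\end{equation}
For the second bound, apply the Cauchy--Schwarz inequality to $\sum_{N_j\le k<N_{j+1}}a_k^2\le C\delta_j^2$, and bound the two remaining accelerations by $C\rho_j$. For the third, sum $\rho_{j+1}^2\le V_k\le Cs_k^2$ over $N_j+2\le k<N_{j+1}$.

The next two lemmas hold in every dimension.

\begin{lemma}\label{lem:D}
There are $\theta\in(0,1)$, depending only on $\ell$, and a nondecreasing sequence $(D_j)_{j\ge2}$ with $0<D_2\le C\norm{z^0-z^*}$, such that for $i\ge j\ge2$:
\begin{enumerate}
\item\label{it:D1} $\norm{z^k-z^*}\le D_j$ whenever $k\le N_j$;
\item\label{it:D2} $A_j\le CD_j$ and $D_{j+1}\le D_j+CA_j\le CD_j$;
\item\label{it:D3} $D_i/\sqrt{N_i}\le C\theta^{i-j}D_j/\sqrt{N_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda:=\max_{N_j\le k\le N_{j+1}}\norm{z^k-z^*}$. For $N_j\le k\le N_{j+1}+1$ we have $\abs{T_k}\le C\rho_j(\rho_j+\Lambda)$. Summing \eqref{eq:fejer} over initial segments of $I_j$ gives
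\[
\max\Big\{\Lambda^2,\sum_{k\in I_j}r_k^2\Big\}\le\norm{z^{N_j}-z^*}^2+Cb_j(\Lambda+b_j).
\]
Solving the quadratic inequality for $\Lambda$, we see that the left side is at most $(\norm{z^{N_j}-z^*}+C_0b_j)^2$ for a constant $C_0$. Define
\[
D_2:=\max_{0\le k\le4}\norm{z^k-z^*},\qquad D_{j+1}:=D_j+C_0b_j.
\]
Lemma~\ref{lem:basic}\ref{it:start} bounds $D_2$. Induction gives \ref{it:D1} and $\sum_{k\in I_j}r_k^2\le D_{j+1}^2$. Now \ref{it:D2} follows from \eqref{eq:scale} and $A_2\le Cs_3\le CD_2$.

For \ref{it:D3}, put $\Delta_j:=D_j/\sqrt{N_j}$, so that $\rho_j\le C\Delta_j$. The recursion reads
\[
\sqrt2\,\Delta_{j+1}=\Delta_j+C_0\delta_j+C_0\rho_j/\sqrt{N_j}.
\]
Hence $\Delta_{j+1}\le\frac34\Delta_j+C_0\delta_j$ for $j\ge j_0$, where $j_0$ depends only on $\ell$. By convexity of the square, $\Delta_{j+1}^2\le\frac34\Delta_j^2+4C_0^2\delta_j^2$. The quantity $U_j:=\Delta_j^2+4C_0^2\rho_j^2$ lies between $\Delta_j^2$ and $C\Delta_j^2$, and satisfies
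\[
U_{j+1}\le U_j-\tfrac14\Delta_j^2\le(1-c)U_j\qquad(j\ge j_0).
\]
The indices below $j_0$ contribute only a constant factor, by \ref{it:D2}.
\end{proof}

The following lemma is the key step. It says that early velocities are, on average, almost orthogonal to much later chords of the trajectory, in each space separately.

\begin{lemma}\label{lem:orth}
Let $i>j\ge2$ and $N_i\le l,l'\le N_{i+1}$. Then
\[
\sum_{k\in I_j}\Big(\abs{\innp{p_k,x^l-x^{l'}}}+\abs{\innp{q_k,y^l-y^{l'}}}\Big)
\le CD_iD_j\big(1+\sqrt{N_j}\,\theta^{i-j}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z:=\{(x^n,y^{n'}):N_i\le n,n'\le N_{i+1}\}$. Take $z\in\mathcal Z$ and $k\in I_j$. The points $z$, $z^k$ and $(\tilde x^k,\tilde y^k)$ are within $CD_i$ of $z^*$. Applying Lemma~\ref{lem:basic}\ref{it:value} at the indices $n$ and $n'$ gives
\[
f(\tilde x^k,y)-f(x,\tilde y^k)\ge-C\rho_iD_i.
\]
So by \eqref{eq:main} there is a constant $C_1$ such that
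\[
S_k(z):=\innp{w_k,z-z^k}+T_k-T_{k+1}+C_1(a_k+a_{k+1}+\rho_i)D_i\ge0\qquad(z\in\mathcal Z).
\]
We sum over $k\in I_j$. By \eqref{eq:three}, the inner products contribute at most
\[
\tfrac12\big(\norm{z-z^{N_j}}^2-\norm{z-z^{N_{j+1}}}^2\big)\le CD_iD_j.
\]
The terms $T_k-T_{k+1}$ contribute at most $CD_j^2$. The accelerations sum to at most $CD_j$. Finally, $N_j\rho_i\le C\sqrt{N_j}\,\theta^{i-j}D_j$ by Lemma~\ref{lem:D}. Thus
\[
\sum_{k\in I_j}S_k(z)\le CD_iD_j\big(1+\sqrt{N_j}\,\theta^{i-j}\big).
\]
For $z,z'\in\mathcal Z$, nonnegativity gives
\[
\abs{\innp{w_k,z-z'}}=\abs{S_k(z)-S_k(z')}\le S_k(z)+S_k(z').
\]
Apply this with $z=(x^l,y^l)$, first for $z'=(x^{l'},y^l)$ and then for $z'=(x^l,y^{l'})$.
\end{proof}

\begin{proposition}\label{prop:count}
If $d:=\min\{\dim\HH_1,\dim\HH_2\}<\infty$, then $\sum_{j\ge2}A_{j+1}/D_j\le Cd$.
\end{proposition}

\begin{proof}
Put $g_k:=p_k$ if $\dim\HH_1=d$, and $g_k:=q_k$ otherwise. Fix $\varepsilon\in(0,1]$, and call $j$ \emph{large} if $A_{j+1}\ge\varepsilon D_j$. We count the large indices.

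\emph{Step 1: a large index produces long chords.}
Sum the appropriate inequality of Lemma~\ref{lem:basic}\ref{it:both} over $I_j$, and bound the function values at the ends by Lemma~\ref{lem:basic}\ref{it:value}. With \eqref{eq:scale}, this gives
\[
A_{j+1}^2\le C\rho_j\Big(D_j+\sum_{k\in I_j}\norm{g_k}\Big).
\]
Since $\rho_j\le CD_j/\sqrt{N_j}$, a large $j$ satisfies $\sum_{k\in I_j}\norm{g_k}\ge(c\varepsilon^2\sqrt{N_j}-1)D_j$.

Let $n\ge1$ divide $N_j$, and split $I_j$ into consecutive blocks $B$ of length $n$. The chord $h_B:=\sum_{k\in B}g_k$ satisfies $\norm{g_k-h_B/n}\le\sum_{k'\in B}a_{k'}$ for each $k\in B$. Hence
\[
\sum_B\norm{h_B}\ge\sum_{k\in I_j}\norm{g_k}-n\sum_{k\in I_j}a_k\ge\big(c\varepsilon^2\sqrt{N_j}-Cn\big)D_j.
\]
Fix a sufficiently small constant $c_1\le1$. Discard the indices with $c_1\varepsilon^2\sqrt{N_j}<1$; there are at most $C\log(2/\varepsilon)$ of them. For each remaining large $j$, let $n$ be the largest power of two not exceeding $c_1\varepsilon^2\sqrt{N_j}$. Choose one of the $N_j/n$ blocks uniformly at random, independently for different $j$, and put $H_j:=h_B/D_j$. Then
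\begin{equation}\label{eq:H}
\norm{H_j}\le C,\qquad \E\norm{H_j}\ge\frac n{N_j}\,c\varepsilon^2\sqrt{N_j}\ge c\varepsilon^4.
\end{equation}

\emph{Step 2: these chords are almost orthogonal.}
Let $i>j$ be remaining large indices. Each value of $D_iH_i$ is a chord of the kind considered in Lemma~\ref{lem:orth}. The block length for $j$ is at most $\sqrt{N_j}$, so
\[
\E\abs{\innp{H_j,H_i}}\le\frac1{\sqrt{N_j}\,D_j}\,\E\sum_{k\in I_j}\abs{\innp{g_k,H_i}}\le C\big(2^{-j/2}+\theta^{i-j}\big).
\]
The operators $\Sigma_j:=\E[H_j\otimes H_j]/\E\norm{H_j}^2$ are positive semidefinite with trace one. By \eqref{eq:H} and Fact~\ref{fact:welch},
\[
\tr(\Sigma_i\Sigma_j)=\frac{\E\innp{H_j,H_i}^2}{\E\norm{H_j}^2\,\E\norm{H_i}^2}
\le\min\{1,C\varepsilon^{-16}2^{-j/2}\}+\min\{1,C\varepsilon^{-16}\theta^{i-j}\}.
\]
For fixed $i$, the sum of the right side over $j<i$ is at most $C\log(2/\varepsilon)$.

\emph{Step 3: counting.}
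For any $J$ remaining large indices, Fact~\ref{fact:welch} gives $J^2\le CdJ\log(2/\varepsilon)$. Including the discarded indices, we obtain
\[
\#\{j:A_{j+1}/D_j\ge\varepsilon\}\le Cd\log(2/\varepsilon)\qquad(0<\varepsilon\le1).
\]
Since $A_{j+1}/D_j\le C$ for all $j$, integration in $\varepsilon$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that \eqref{eq:problem} is admissible, that $\alpha+\beta=1$, that $\tau\sigma L^2<1$, and that $d:=\min\{\dim\HH_1,\dim\HH_2\}<\infty$. For every $z^0\in X\times Y$, the iterates \eqref{eq:alg} have the following properties.
\begin{enumerate}
\item\label{it:t1} The sequence $(z^k)$ converges weakly to a saddle-point.
\item\label{it:t2} For every saddle-point $z^*$,
\[
\sup_k\norm{z^k-z^*}+\sum_{k\ge1}a_k\le\exp(Cd)\norm{z^0-z^*},
\]
where $C$ depends only on $\tau\sigma L^2$.
\item\label{it:t3} Both $\norm{z^k-z^{k-1}}$ and $\abs{f(z^k)-f^*}$ are $o(k^{-1/2})$.
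\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:t2}: By Lemma~\ref{lem:D}\ref{it:D2}, $D_{j+2}\le D_{j+1}(1+CA_{j+1}/D_j)$. Proposition~\ref{prop:count} therefore gives $\sup_jD_j\le\exp(Cd)\norm{z^0-z^*}$, and then $\sum_jA_j\le Cd\sup_jD_j$. Now use Lemma~\ref{lem:D}\ref{it:D1} and the bound $\sum_ka_k\le CD_2+C\sum_jA_j$, which follows from \eqref{eq:scale}.

\ref{it:t3}: Since $A_j\to0$, \eqref{eq:scale} gives $s_k=o(k^{-1/2})$. Apply Lemma~\ref{lem:basic}\ref{it:value}.

\ref{it:t1}: For each saddle-point $z^*$, the last term of \eqref{eq:fejer} is summable and $T_k\to0$. Hence $\norm{z^k-z^*}$ converges. Let $(x^\infty,y^\infty)$ be a weak sequential cluster point. Convex lower semicontinuous functions are weakly lower semicontinuous, so Lemma~\ref{lem:basic}\ref{it:value} gives
\[
f(x^\infty,y)+\iota_X(x^\infty)\le f^*\le f(x,y^\infty)-\iota_Y(y^\infty)\qquad(x\in X,\ y\in Y).
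\]
Thus $(x^\infty,y^\infty)$ lies in $X\times Y$ and is a saddle-point. Fact~\ref{fact:opial} completes the proof.
\end{proof}

\section{Counterexamples}\label{sec:div}

Lemma~\ref{lem:orth} suggests that a counterexample should use new directions on every time scale. We take a quadratic problem with one damped rotation for each scale. While one rotation decays, a small force builds up the next $m$ rotations. Since these are orthogonal, the force needed has relative size $m^{-1/2}$. The extrapolated points lie outside the convex hull of the iterates, and this allows a convex-concave function to supply the force.

In this section $\alpha,\beta\ge0$ are arbitrary, and $c$ and $C$ depend only on $(\alpha,\beta)$. We identify $\mathbf C$ with $\R^2$. A bar always denotes extrapolation as in \eqref{eq:alg}, never complex conjugation.

\subsection{Prescribing a partial gradient}

\begin{lemma}\label{lem:glue}
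Let $\Pi$ be an orthogonal projection of finite rank in $\HH_1$. In $\ran\Pi$, let $Z$ be a nonempty compact convex set, and let $B$ be a closed ball disjoint from $Z$, with center $o$ and radius $\varrho>0$. Let $e\in\HH_2$ and $R>0$. There is a $C^\infty$ convex-concave function $F$ on $\HH_1\times\HH_2$ with the following properties.
\begin{enumerate}
\item\label{it:g1} If $\Pi x\in Z$ and $\abs{\innp{e,y}}\le R$, then $F(x,y)=0$ and $\nabla F(x,y)=0$.
\item\label{it:g2} If $\abs{\innp{e,y}}\le R$, then $\nabla_yF(x,y)=e$ when $\Pi x=o$, and $\nabla_yF(x,y)=0$ when $\Pi x\notin B$.
\item\label{it:g3} We have $\norm{\nabla^2_{xy}F}\le2\norm e/\varrho$ everywhere, and $\nabla^2_{xy}F(x,y)=0$ when $\Pi x\notin B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\phi:\ran\Pi\to[0,\varrho]$, supported in $B$, with $\phi(o)=\varrho$ and $\norm{\nabla\phi}\le2$. Choose a smooth $H:\R\to\R$ with bounded derivative, with $0\le H''\le1$, and with $H(t)=t^2/2$ for $\abs t\le\varrho+R/\varrho$.

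A hyperplane strictly separates the compact sets $Z$ and $B$. Hence some large closed ball in $\ran\Pi$, with center $o'$ and radius $R'$, contains $Z$ and misses $B$. Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,0]$ and $\Theta'>0$ on $(0,\infty)$. With $b:=e/\varrho$ and $\Gamma>0$, set
\[
F(x,y):=H\big(\phi(\Pi x)+\innp{b,y}\big)-\tfrac12\innp{b,y}^2+\Gamma\,\Theta\big(\norm{\Pi x-o'}^2-R'^2\big).
\]
This is concave in $y$ because $H''\le1$. The $x$-Hessian of the first term vanishes for $\Pi x\notin B$, and is bounded below by a fixed negative multiple of $\Pi$, uniformly in $y$. The last term is convex, and for $\Pi x\in B$ its Hessian is at least a fixed positive multiple of $\Gamma\Pi$. So $F$ is convex in $x$ for large $\Gamma$.

If $\abs{\innp{e,y}}\le R$, then $\nabla_yF=\phi(\Pi x)b$, which gives \ref{it:g2}. If also $\Pi x\in Z$, then $\phi$ and the last term vanish together with their gradients, which gives \ref{it:g1}. Finally, $\nabla^2_{xy}F=H''\,\nabla\phi\otimes b$, which gives \ref{it:g3}.
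\end{proof}

\subsection{A forced rotation}

Let $m\ge3$ be an integer. Let $k_0>2^m$ be a power of two, taken sufficiently large in terms of $m$, $\alpha$ and $\beta$.

\begin{lemma}\label{lem:mode}
Let $N\ge4k_0$ and $\nu\in\{1,2\}$. Put $\omega:=((1+\alpha+\beta)N)^{-1/2}$ and $\zeta:=\exp(-\nu/N+\mathrm i\omega)$. There are $\mu\in(0,1]$, $\kappa\in(0,2\omega]$ and complex sequences $x^k,y^k,e_k$, indexed by $k\ge k_0-1$, such that
\begin{equation}\label{eq:forced}
x^k-x^{k-1}=-\mu x^k-\kappa\bar y^k,\qquad y^{k+1}-y^k=\kappa\bar x^k+e_k\qquad(k\ge k_0),
\end{equation}
and the following hold.
\begin{enumerate}
\item\label{it:m1} If $N>2^{m+4}k$, then $x^k=y^k=e_k=0$. If $N<4k$, then $e_k=0$.
\item\label{it:m2} We have $\abs{x^k}+\abs{y^k}\le C\exp(-k/N)$ and $\abs{e_k}\le C/(mk)$.
\item\label{it:m3} If $k\ge N/8+1$, then $x^k=\zeta^k$. For all $k$, $\abs{x^k-\chi_k\zeta^k}\le C/k$, where $\chi_k\in[0,1]$ does not depend on $\nu$.
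\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta:=1-\zeta^{-1}=\mathrm i\omega+\omega^2/2-\nu/N+O(\omega^3)$. We choose real numbers $\mu$ and $\kappa^2$ so that
\begin{equation}\label{eq:char}
\zeta\vartheta(\vartheta+\mu)+\kappa^2(1+\alpha\vartheta)(1+\beta\vartheta)=0.
\end{equation}
After division by $\zeta\vartheta$, this reads $\vartheta+\mu+\kappa^2\big(\vartheta^{-1}+\alpha+\beta-1+O(\omega)\big)=0$. Its imaginary and real parts give, in turn,
\[
\kappa^2=\omega^2\big(1+O(\omega^2)\big),\qquad \mu=2\nu/N-(\alpha+\beta)\omega^2+O(\omega^3).
\]
Since $(\alpha+\beta)\omega^2<1/N$, both numbers are positive for large $k_0$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\chi_k:=\chi\big(m^{-1}\log_2(8k/N)\big)$. The first and second differences of $\chi_k$ are bounded by $C/(mk)$ and $C/(mk^2)$. Write $(\mathsf D\psi)^k:=\psi^k-\psi^{k-1}$, and define
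\[
\psi^k:=\frac{\chi_k\zeta^k}{1+\beta\vartheta},\qquad x:=(1+\beta\mathsf D)\psi,\qquad y:=-\kappa^{-1}(\mathsf D+\mu)\psi.
\]
The first equation in \eqref{eq:forced} holds identically. The second holds with
\begin{equation}\label{eq:ek}
-\kappa e_k=\big(\mathsf D(\mathsf D+\mu)\psi\big)^{k+1}+\kappa^2\big((1+\alpha\mathsf D)(1+\beta\mathsf D)\psi\big)^k.
\end{equation}
By \eqref{eq:char}, the right side vanishes when $\chi_{k-2}=\dots=\chi_{k+1}$. Together with the definition of $\chi_k$, this proves \ref{it:m1}. Statement \ref{it:m3} follows from
\[
x^k=\chi_k\zeta^k+\frac{\beta(\chi_k-\chi_{k-1})\zeta^{k-1}}{1+\beta\vartheta}.
\]

For \ref{it:m2} we may assume $N\le2^{m+4}k\le16k^2$, so that $1/k\le C\omega$. Then $\abs{(\mathsf D\psi)^k}\le C\omega\abs\zeta^k$, which gives the bounds on $x^k$ and $y^k$. In \eqref{eq:ek} we may replace each $\chi_n$ by $\chi_n-\chi_k$, again by \eqref{eq:char}. The right side of \eqref{eq:ek} is $\psi^{k+1}-2\psi^k+\psi^{k-1}$ plus terms with coefficients $O(\omega^2)$. Hence
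\[
\kappa\abs{e_k}\le C\big|\zeta(\chi_{k+1}-\chi_k)+\zeta^{-1}(\chi_{k-1}-\chi_k)\big|+\frac{C\omega^2}{mk}
\le\frac C{mk^2}+\frac{C\omega}{mk}\le\frac{C\omega}{mk}.\qedhere
\]
\end{proof}

\subsection{Failure of convergence}

\begin{theorem}\label{thm:div}
Let $\alpha,\beta\ge0$ with $(\alpha,\beta)\ne(0,0)$, and let $\tau,\sigma,L>0$. There is $\gamma_0\ge c\min\{1,\tau\sigma L^2\}$ for which examples of the following kinds exist. In each of them, $X=\HH_1$, $Y=\HH_2$, and $f$ is a $C^\infty$ convex-concave function that satisfies \eqref{eq:L} and has the saddle-point $z^*=0$.
\begin{enumerate}
\item\label{it:d1} On any two infinite-dimensional Hilbert spaces, there are $f$ and $z^0$ with $\norm{z^k}\ge ck^{\gamma_0}$ for all $k$.
\item\label{it:d2} On any two infinite-dimensional Hilbert spaces, there are $f$ and $z^0$ for which $(z^k)$ is bounded and does not converge weakly.
\item\label{it:d3} If $\dim\HH_1=\dim\HH_2=d$ is finite and sufficiently large, there are $f$ and $z^0\ne0$ with $\sup_k\norm{z^k}\ge\exp(\gamma_0d/8)\norm{z^0}$.
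\end{enumerate}
\end{theorem}

\begin{proof}
An example extends to larger spaces by composition with orthogonal projections. So for \ref{it:d1} and \ref{it:d2} it suffices to treat separable spaces. Assume first that $\alpha>0$. The integer $m$ is fixed in Step~3, and $\gamma\in\{0,1/m\}$. For convenience we number the iterates from $k_0$ instead of $0$.

\emph{Step 1: the trajectory.}
Let $\HH$ be the Hilbert sum of copies of $\mathbf C$ indexed by the pairs $(N,\nu)$, where $N\ge4k_0$ is a power of two and $\nu\in\{1,2\}$. Put $\HH_1=\HH_2=\HH\oplus\R$. The $(N,\nu)$-coordinates of $x^k$, $y^k$ and $e_k$ are the sequences of Lemma~\ref{lem:mode}, multiplied by $N^\gamma$. Their coordinates in $\R$ are, respectively,
\[
2^{k_0-k},\qquad \sin\frac{\ln k}m,\qquad \sin\frac{\ln(k+1)}m-\sin\frac{\ln k}m.
\]
Let $K$ and $M$ act diagonally on $\HH$ by the numbers $\kappa$ and $\mu$, and on $\R$ by $0$ and $1$. Then $\norm K\le Ck_0^{-1/2}$ and
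\begin{equation}\label{eq:orbit}
x^k-x^{k-1}=-Mx^k-K\bar y^k,\qquad y^{k+1}-y^k=K\bar x^k+e_k\qquad(k\ge k_0).
\end{equation}
At time $k$, only coordinates with $N\le2^{m+4}k$ are nonzero, and for these $N^\gamma\le Ck^\gamma$. At most $m+3$ values of $N$ contribute to $e_k$. Lemma~\ref{lem:mode}\ref{it:m2} therefore gives
\begin{equation}\label{eq:size}
\norm{e_k}\le Cm^{-1/2}k^{\gamma-1},\qquad \norm{z^k}\le Cm^{1/2}k^\gamma.
\end{equation}
Each individual coordinate of $z^k$ is bounded in $k$.

\emph{Step 2: separating $\bar x^k$ from the iterates.}
Fix $k>k_0$, and let $N=N(k)$ be the power of two with $N/4\le k<N/2$. Let $\omega$ be its frequency from Lemma~\ref{lem:mode}, and write $t_n:=\exp(-n/N)$. Note that $t_k>1/2$. Define a linear functional of norm at most $3$ by
\[
\lambda_k(x):=\operatorname{Re}\big[\exp(-\mathrm i\omega k)\,(2t_kx_{N,1}-x_{N,2})\big].
\]
For all $n\ge0$ we have $0\le2t_kt_n-t_n^2=t_k^2-(t_n-t_k)^2$. If $n\ge N/8+1$, Lemma~\ref{lem:mode}\ref{it:m3} gives
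\begin{equation}\label{eq:lam}
\lambda_k(x^n)=N^\gamma\big(t_k^2-(t_n-t_k)^2\big)\cos((n-k)\omega).
\end{equation}
If $k_0\le n<N/8+1$, then $t_n-t_k\ge1/20$, and the same lemma gives $\lambda_k(x^n)\le N^\gamma(t_k^2-1/400+C/k_0)$. Consequently,
\begin{equation}\label{eq:support}
\max_{n\ge k_0}\lambda_k(x^n)=\lambda_k(x^k)=N^\gamma t_k^2\ge k^\gamma/4.
\end{equation}
Taking $n=k-1$ in \eqref{eq:lam}, we also obtain
\begin{equation}\label{eq:out}
\lambda_k(\bar x^k)-\lambda_k(x^k)\ge\alpha N^\gamma t_k^2(1-\cos\omega)\ge ck^{\gamma-1}.
\end{equation}
For $n\ge k$, the $(N,1)$-coordinate of $\bar x^n$ has modulus $N^\gamma\abs{1+\alpha\vartheta}\,t_n$, where $\vartheta=O(\omega)$ is as in the proof of Lemma~\ref{lem:mode}. Thus
\begin{equation}\label{eq:apart}
\abs{\bar x^n_{N,1}-\bar x^k_{N,1}}\ge ck^{\gamma-1}\qquad(n>k).
\end{equation}

Let $\Pi_k$ be the projection onto the coordinates $(N',\nu)$ with $N'\le N(k)$. Let $B_k$ be the closed ball in $\ran\Pi_k$ with center $\Pi_k\bar x^k$ and radius $\varrho_k:=c_2k^{\gamma-1}$. Here $c_2>0$ is a small constant that depends only on $(\alpha,\beta)$. By \eqref{eq:out}, $\lambda_k>\lambda_k(x^k)$ on $B_k$. The radii decrease and the ranges of the projections increase with $k$. So \eqref{eq:apart} shows that the cylinders $\Pi_k^{-1}(B_k)$, $k>k_0$, are pairwise disjoint.

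\emph{Step 3: the function.}
Both $\Pi_k$ and $e_k$ involve finitely many coordinates. Hence we can choose $R_k\ge k(1+\norm{e_k})$ that bounds $\norm{\Pi_kx^n}$, $\abs{\innp{e_k,y^n}}$ and $\abs{\innp{e_k,\bar y^n}}$ for all $n\ge k_0$. The set
\[
Z_k:=\{x\in\ran\Pi_k:\lambda_k(x)\le\lambda_k(x^k),\ \norm x\le R_k\}
\]
misses $B_k$. By \eqref{eq:support}, it contains $0$ and every $\Pi_kx^n$ with $n\ge k_0$. For $k>k_0$, let $F_k$ be the function given by Lemma~\ref{lem:glue} for $(\Pi_k,Z_k,B_k,e_k,R_k)$.

The first step of \eqref{eq:alg} uses no extrapolation, so it needs its own term. Let $F_{k_0}$ be given by Lemma~\ref{lem:glue} for the projection onto the summand $\R$, with $Z=[0,\frac12]$, $B=[\frac34,\frac54]$,
\[
e:=y^{k_0+1}-y^{k_0}-Kx^{k_0}=e_{k_0}+\alpha K(x^{k_0}-x^{k_0-1}),
\]
and $R$ a bound for all $\abs{\innp{e,y^n}}$ and $\abs{\innp{e,\bar y^n}}$. Since $\gamma\le1/3$, \eqref{eq:size} gives $\norm e\le m^{-1/2}$ for large $k_0$. Define
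\[
f(x,y):=\innp{Kx,y}+\tfrac12\innp{Mx,x}+\sum_{k\ge k_0}F_k(x,y).
\]

This sum is locally finite. Indeed, fix $(x,y)$. Since $\lambda_k(x)\to0$, for all large $k$ every $(x',y')$ within distance $1/20$ of $(x,y)$ satisfies $\lambda_k(x')<1/4$ and $\norm{(x',y')}\le k$. Then $F_k(x',y')=0$ by \eqref{eq:support} and Lemma~\ref{lem:glue}\ref{it:g1}. So $f$ is $C^\infty$ and convex-concave. Also $\nabla f(0)=0$, so $0$ is a saddle-point.

Because the cylinders are disjoint, Lemma~\ref{lem:glue}\ref{it:g3} and \eqref{eq:size} give
\[
\norm{\nabla^2_{xy}f}\le\norm K+8\norm e+\sup_{k>k_0}\frac{2\norm{e_k}}{\varrho_k}\le C_2m^{-1/2},
\]
where $C_2$ depends only on $(\alpha,\beta)$. Take $m:=\max\{3,\lceil C_2^2/\ell^2\rceil\}$ and $\gamma_0:=1/m$. Integrating the mixed derivative proves \eqref{eq:L}.

\emph{Step 4: the trajectory is generated by the method.}
By Lemma~\ref{lem:glue}\ref{it:g1}--\ref{it:g2} and \eqref{eq:orbit}, for $n>k_0$,
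\[
\nabla_xf(x^n,\bar y^n)=Mx^n+K\bar y^n=x^{n-1}-x^n,\qquad
\nabla_yf(\bar x^n,y^{n+1})=K\bar x^n+e_n=y^{n+1}-y^n.
\]
The term $F_{k_0}$ contributes nothing here, because the $\R$-coordinate of $x^n$ lies in $[0,\frac12]$ and that of $\bar x^n$ is at most $\frac12$. At the first step,
\[
\nabla_yf(x^{k_0},y^{k_0+1})=Kx^{k_0}+e=y^{k_0+1}-y^{k_0}.
\]
These are the conditions \eqref{eq:opt}, which determine the iterates uniquely. So \eqref{eq:alg}, started at $z^{k_0}$, generates our trajectory.

\emph{Step 5: the three examples.}
For $\gamma=\gamma_0$, \eqref{eq:support} gives $\norm{x^k}\ge k^{\gamma_0}/12$, which proves \ref{it:d1}. For $\gamma=0$, the trajectory is bounded by \eqref{eq:size}, and the coordinate $\sin(m^{-1}\ln k)$ has no limit. This proves \ref{it:d2}.

For \ref{it:d3}, take $\gamma=\gamma_0$ and $n:=\lfloor(d-1)/4\rfloor$. In each variable, restrict $f$ to the span of $\R$ and the coordinates with $N\le2^n$. This subspace has dimension at most $d$. It contains the iterates with $k\le2^{n-m-4}$, so these are also iterates for the restricted function. The last of them has norm at least $2^{\gamma_0(n-m-4)}/12$, while the initial point does not depend on $d$. Since $(\ln2)/4>1/8$, the claim follows for large $d$.

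Finally, suppose that $\alpha=0<\beta$. Take an example $f$ with iterates $(x^k,y^k)$ for the parameters $(\beta,0)$. By \eqref{eq:alg}, the points $(y^{k+1},x^k)$ are the iterates for the function $(u,v)\mapsto-f(v,u)$ with parameters $(0,\beta)$. The three conclusions follow as above.
\end{proof}

In Theorem~\ref{thm:div}\ref{it:d2} one may replace $X$ and $Y$ by large balls, so bounded constraint sets do not restore convergence. Under the parameter conditions of Section~\ref{sec:conv}, growth faster than polynomial is impossible: Lemma~\ref{lem:D} gives $\norm{z^k}=O(k^{1/2-\epsilon})$ in every dimension, for some $\epsilon>0$ depending on $\ell$.

Theorems~\ref{thm:conv} and~\ref{thm:div} together give the result announced in the introduction.

\begin{corollary}
Let $\alpha+\beta=1$ and $0<\tau\sigma L^2<1$. The following are equivalent.
\begin{enumerate}
\item For every admissible problem on $\HH_1\times\HH_2$ and every initial point, the iterates \eqref{eq:alg} converge weakly to a saddle-point.
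\item For every admissible problem on $\HH_1\times\HH_2$ and every initial point, the iterates \eqref{eq:alg} are bounded.
\item At least one of $\HH_1$ and $\HH_2$ is finite-dimensional.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:end}

For $\alpha+\beta=1$, the Chambolle--Pock condition $\tau\sigma L^2<1$ guarantees convergence of the alternating proximity mapping method for general convex-concave functions exactly when one of the two spaces is finite-dimensional. This covers all admissible problems in Euclidean spaces. It also covers convex programs in Hilbert space that have finitely many Lipschitz constraints and a Lagrangian saddle-point. The worst-case distance reached by the iterates is exponential in the smaller dimension, and in two infinite-dimensional spaces no reduction of the step sizes prevents divergence.

The counterexamples cover all nonzero pairs $(\alpha,\beta)$, whereas the convergence proof uses $\alpha+\beta=1$. We have not settled finite-dimensional convergence for other nonzero pairs, or for the varying parameters considered in \cite{O1}.

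\end{document}
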